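# Minimax Estimation of Event-Free Survival When Nonfatal Events Are Assessed on Different Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-free survival (EFS) often combines death with several nonfatal events, each detected only when it is assessed. Existing root-$n$ estimators of the restricted mean EFS time require all nonfatal events to be assessed at the same visits. We determine what is possible when $d\ge2$ nonfatal events have their own schedules and death is left-truncated and right-censored. We assume independent entry, censoring and visits, positive risk sets, two-sided bounds on the joint intensity of assessments, and a minimum gap between repeat assessments.

For unrelated schedules, the minimax rate for the restricted mean is $n^{-1/(d+1)}$ if the joint law of the events is unrestricted, and $n^{-d/(3d-1)}$ if it has bounded joint densities. If the components are assessed with random lags of order $w$, root-$n$ estimation is possible exactly when $w=O(n^{-1/2})$ and $w=O(n^{-1/4})$, respectively. Death-only data cannot improve these rates. When the end of death follow-up is known for every participant, one confidence interval has finite-sample coverage under arbitrary dependence between the events and attains all these rates, without knowing the class and with no logarithmic loss. For unrelated schedules and bounded densities, we also find the minimax rate for the EFS probability.

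## 1 Introduction

A composite endpoint is the time to the first of several events, and these events are rarely ascertained in the same way. Death may be dated from a registry, dementia assessed in a clinic, and disability assessed by telephone. Eaton (2023) distinguishes three forms of such component-wise censoring: one interval-censored event together with right-censored death; different right-censoring times for different events; and several interval-censored events with different censoring intervals.

The first two forms have established methods. Diao et al. (2018) treated the second by semiparametric regression. For the first, Eaton et al. (2022), building on Sun, Huang, and Wang (2017), multiplied an estimate of overall survival by a kernel estimate of the event-free fraction among survivors. Lu et al. (2026) extended this to left-truncated data supplemented by incident and death-only cohorts. These methods estimate the event-free restricted mean survival time (EF-RMST) at rate $n^{-1/2}$. They allow several nonfatal events that share their visits, because each visit then shows whether the participant is free of all of them. With different schedules, no single visit shows this.

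Work on multivariate interval censoring has concentrated on the joint distribution function, without a terminal event (Wu and Zhang, 2012; Gao and Wellner, 2013; Groeneboom, 2013). The EF-RMST is an integral of a joint survival function along the diagonal. The closest general result is that of Chen and Gao (2026): the integral of a Hölder-$s$ regression function along a curve in $\mathbb R^d$ has minimax rate $n^{-s/(2s+d-1)}$. A joint survival function need not be continuous, however, and with bounded densities it is in general only Lipschitz. To our knowledge, neither the optimal rate nor an assumption-free treatment of the dependence between events has been available for the third form.

In this paper we provide both, in the sampling framework of Lu et al. (2026). Under the independence, positivity and visit-spacing conditions (A1) to (A5) in the appendix, our results for the EF-RMST with $d\ge2$ schedules include the following.

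| | Unrestricted law | Bounded joint densities |
|---|---|---|
| Minimax rate, unrelated schedules | $n^{-1/(d+1)}$ | $n^{-d/(3d-1)}$ |
| Lags $w$ that permit rate $n^{-1/2}$ | $O(n^{-1/2})$ | $O(n^{-1/4})$ |

Bounded densities, which follow from bounded transition intensities, thus give a rate faster than $n^{-1/3}$ for every $d$. If the end of death follow-up is known, the analyst need not assume this bound. Our interval is valid without it and shortens automatically when it holds. Such adaptation is impossible over ordinary smoothness classes (Low, 1997). It is possible here because probabilities are nonnegative, much as in shape-constrained regression (Dümbgen, 2003; Cai, Low, and Xia, 2013).

We use two known devices: sparse tensor expansions (Smolyak, 1963), with index sets of the type studied by Griebel and Knapek (2000), and minimax balancing weights (Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). The main new step is to bracket each participant's event-free time between two quantities whose means can be estimated, although assessments stop at death.

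## 2 Methods

### 2.1 Event times and visit schedules

Time is measured from the index event and scaled so that the restriction time is 1. In the population, let $D^0>0$ be the time of death. Let $T_j^0\in(0,D^0]\cup\{\infty\}$ be the time of nonfatal event $j=1,\dots,d$. Events that are always assessed together count as one component. Write $P$ for the law of $(T^0,D^0)$, and put $S(t)=P(D^0>t)$ and $U^0=\min(D^0,1)$. The estimands are
$$p(t)=P(D^0>t,\ T_j^0>t\text{ for all }j),\qquad \mu=\int_0^1p(t)\,dt=E\min(T_1^0,\dots,T_d^0,U^0).$$
For a function $\phi(x,u)$ on $(0,\infty]^d\times(0,1]$, write $P\phi=E\phi(T^0,U^0)$. Inequalities between vectors are coordinatewise.

A sampled participant has an entry time $L\in[0,1]$, an end of death follow-up $C\ge L$, and finite sets $V_j\subset[L,C]$ of positive potential assessment times. We call $\mathcal V=(L,C,V_1,\dots,V_d)$ the schedule. We observe $L$, $C$, $\min(D,C)$ and $I(D\le C)$. For each $v\in V_j$ with $v<D$, we also observe $v$ and $I(T_j>v)$. Incident participants have $L=0$, and death-only participants have all $V_j$ empty. Missed visits are absent from $V_j$.

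We take $C$ to be recorded for everyone, as under administrative censoring. Proposition 1 removes this requirement for point estimation of $\mu$.

A *probe* is a nonzero vector $c\in[0,1]^d$ with $c_j\in V_j\cup\{0\}$. It selects one assessment of each component in $A(c)=\{j:c_j>0\}$. Put $c^*=\max_jc_j$. The probe is observed exactly when $D>c^*$, and it then reveals $I(T>c)$.

A known design constant $w\in(0,1]$ gives the order of the lags between assessments of different components. Unrelated schedules correspond to fixed $w$; Section 4 gives examples. Let $\mathcal C$ be the set of nonzero $c\in[0,1]^d$ whose positive coordinates differ by at most $2w$. On each face $\{c:A(c)=A\}$, let $\nu$ be $w^{1-|A|}$ times $|A|$-dimensional Lebesgue measure. A probe is *usable* if $c\in\mathcal C$ and $C\ge\bar c$, where $\bar c=\min(1,c^*+2w)$.

### 2.2 Estimating the mean of an observable function

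We call $\phi$ *observable* if
$$\phi(x,u)=\int_{\mathcal C}W(c;x,u)\,d\nu(c)\quad\text{for all }(x,u),\tag{1}$$
where $W$ is a finite sum of terms $a(c)G(c,u)$ and $a(c)G(c,u)I(x>c)$. Here $a\in L_2(\nu)$. Each $G(c,\cdot)$ is $[0,1]$-valued, nondecreasing and left-continuous, vanishes for $u\le c^*$, and is constant for $u\ge\bar c$. For a given representation, define
$$\bar W=\sum|a|,\qquad \|\phi\|=\sum\|a\|_{L_2(\nu)},$$
with sums over its terms. At an observed usable probe, $W(c;T,U)$ can be computed from the data, where $U=\min(D,1)$.

We first estimate $S$. Fix a grid $0=t_0<\dots<t_N=1$. Let $n_k$ be the number of participants with $L\le t_{k-1}<D$ and $C\ge t_k$. Let $\hat S_k(t)$ be the fraction of them with $D>\min(t,t_k)$, and put $\hat S_k=1$ if $n_k=0$. For a level $\alpha\in(0,1/2)$, set
$$\hat S=\prod_{k=1}^N\hat S_k,\qquad \hat\epsilon=\sum_{k=1}^N\min\left[1,\left\{\frac{\log(4N/\alpha)}{2n_k}\right\}^{1/2}\right].$$

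Next, order each participant's usable probes by $c^*$, breaking ties lexicographically. The observed probes form an initial segment of this list. Fix an integer $K$ and draw independent $J_i$ uniformly from $\{1,\dots,K\}$. Let $\mathcal I$ be the set of participants whose $J_i$th usable probe exists and is observed, and denote that probe by $c^{(i)}$. For weights $\omega\in\mathbb R^{\mathcal I}$, put
$$\beta(\omega)=\sup_{x,u}\Big|\sum_{i\in\mathcal I}\omega_iW(c^{(i)};x,u)-\phi(x,u)\Big|,\qquad \sigma(\omega)^2=\sum_{i\in\mathcal I}\omega_i^2\bar W(c^{(i)})^2.$$
Let $\hat\omega$ be the unique minimizer of the convex function $\beta^2+\sigma^2$, with $\hat\omega_i=0$ when $\bar W(c^{(i)})=0$. The estimate of $P\phi$ and its margin of error are
$$\hat\phi=\sum_{i\in\mathcal I}\hat\omega_i\,\hat S(c^{(i)*})\,W(c^{(i)};T_i,U_i),\tag{2}$$
$$\hat m_\phi=\beta(\hat\omega)+\{2\log(8/\alpha)\}^{1/2}\sigma(\hat\omega)+\hat\epsilon\sum_{i\in\mathcal I}|\hat\omega_i|\bar W(c^{(i)}).$$
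The factor $\hat S$ plays the same role as in Eaton et al. (2022) and Lu et al. (2026). The visit intensity is never estimated.

### 2.3 Bracketing the event-free time

We now construct observable $\phi_r$ and $\psi_r$ with $|\min(x_1,\dots,x_d,u)-\phi_r|\le\psi_r$. The integer $r\ge0$ sets the resolution. Define the averaged status
$$Y_j(t;s)=\int_0^1I(x_j>t+s\xi)\,d\xi .$$
Suppressing $t$, put $y_j=Y_j(t;0)$ and
$$R_{j,l}=Y_j(t;-w2^{-l}),\qquad \delta_{j,l}=R_{j,l-1}-R_{j,l},\qquad H_{j,l}=R_{j,l}-Y_j(t;w2^{-l}).$$
Here $l\ge0$ for $R$ and $H$, and $l\ge1$ for $\delta$. Only $H$ involves assessments after $t$.

Let $\mathbb N=\{1,2,\dots\}$. For a set $A$ of $q$ components and $\ell\in\mathbb N^A$, put
$$\delta_\ell=\prod_{j\in A}\delta_{j,\ell_j},\qquad f(\ell)=\frac{3|\ell|_1-|\ell|_\infty}{3q-1}.$$
Set $k_1=\infty$. For $q\ge2$, set $k_q=\lfloor 2r/(q-1)\rfloor$ and $b_q=w2^{-k_q}$. The center of the bracket is
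$$\phi_r=\int_0^1I(u>t)\,\Phi\,dt,\qquad \Phi=\sum_{A\subseteq\{1,\dots,d\}}(-1)^{|A|}\prod_{j\notin A}R_{j,0}\sum_{\ell\in\mathbb N^A:\,f(\ell)\le k_{|A|}}\delta_\ell .\tag{3}$$
The inner sum is read as 1 for $A=\emptyset$ and as $R_{j,0}-y_j$ for $A=\{j\}$.

For the half-width, with $q=|A|$ and $\ell\in\mathbb N^A$, define
$$F_A=\sum_{k_q<f(\ell)\le k_q+1}\ \prod_{j:\,\ell_j<|\ell|_\infty}\delta_{j,\ell_j}\prod_{j:\,\ell_j=|\ell|_\infty}H_{j,\ell_j-1}\qquad(q\ge2),$$
$$Q_A=\sum_{k_{q+1}<f(\ell)\le k_q}\delta_\ell\qquad(1\le q<d),$$
where $Q_{\{j\}}$ is read as $R_{j,k_2}-y_j$. Then set
$$\Psi_A=I(u>t+b_q)F_A+I(t<u\le t+b_q)\sum_{j\in A}Q_{A\setminus\{j\}},\qquad \psi_r=d!\sum_{|A|\ge2}\int_0^1\Psi_A\,dt.\tag{4}$$
The first part of $\Psi_A$ bounds the approximation error using assessments just after $t$. These may not take place when death is imminent. The second part then drops one component, and the short time range compensates for the loss.

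### 2.4 Proposed estimator and confidence interval

Split the sample into two halves. Apply (2) to the first half to estimate $P\psi_r$, and call the estimate $\tilde\psi_r$. Let $\hat r$ be the smallest minimizer of
$$|\tilde\psi_r|+2^rn^{-1/2},\qquad 0\le r\le\lceil\log_4n\rceil .$$
On the second half, with $\phi=\phi_{\hat r}$ and $\psi=\psi_{\hat r}$, compute
$$\hat\mu=\hat\phi,\qquad \mathrm{CI}=\hat\mu\pm\big(|\hat\psi|+\hat m_\phi+\hat m_\psi\big).\tag{5}$$

## 3 Finite and Large Sample Properties

Fix $s_0>0$, and let $\mathcal P_\infty$ contain all laws with $S(1)\ge s_0$. Put $T_0^0=D^0$. For $2\le M<\infty$, let $\mathcal P_M\subset\mathcal P_\infty$ contain the laws with
$$P(T_j^0\in I_j\text{ for all }j\in B)\le M\prod_{j\in B}|I_j|\tag{6}$$
for all nonempty $B\subseteq\{0,\dots,d\}$ and all intervals $I_j\subset(0,1]$. This is what we mean by bounded joint densities. It holds for some $M$ if no two events coincide and every event has a bounded intensity given the full history. No Markov property is involved.

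Define $\rho=\rho(n,w,M)=\max_{1\le q\le d}\rho_q$, where $\rho_1=n^{-1/2}$ and, for $q\ge2$,
$$\rho_q=\min\left\{\Big(\frac{w^{q-1}}n\Big)^{\frac1{q+1}},\ M^{\frac{q-1}{3q-1}}\Big(\frac{w^{q-1}}n\Big)^{\frac q{3q-1}}\right\}.$$
Throughout, $n\ge2$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\alpha$, $s_0$ and the constants in (A2) to (A5). They do not depend on $n$, $w$ or $M$.

**Theorem 1.** *Under (A1), for every schedule distribution and every $P\in\mathcal P_\infty$, the interval (5) contains $\mu$ with probability at least $1-\alpha$.*

**Theorem 2.** *Under (A1) to (A3), simultaneously for all $M\in[2,\infty]$,*
$$\sup_{P\in\mathcal P_M}E\{|\hat\mu-\mu|+\operatorname{length}(\mathrm{CI})\}\lesssim\rho(n,w,M).$$

**Theorem 3.** *Assume (A1), and fix any schedule distribution satisfying (A4) and (A5). For every $M\in[2,\infty]$ and every estimator $\tilde\mu$,*
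$$\sup_{P\in\mathcal P_M}E|\tilde\mu-\mu|\gtrsim\rho(n,w,M).$$
*Every interval with coverage at least $1-\alpha$ on $\mathcal P_M$ has maximal expected length $\gtrsim\rho(n,w,M)$ on $\mathcal P_M$. Both bounds hold even if the schedule distribution is known and $D^0$ is known to follow any given law with $S(1)\ge s_0$ and density at most 1 on $(0,1]$.*

Under (A1) to (A5), $\rho$ is therefore the minimax rate for both estimation and inference. The table in Section 1 follows by substitution. Since the lower bound allows the law of death to be known, no amount of death-only data improves the rate.

The rate remains attainable under ordinary right censoring.

**Proposition 1.** *Suppose $C$ is observed only when $D>C$. Call every probe in $\mathcal C$ usable, and assume (A1) to (A3). For each $M\in[2,\infty]$ there is an estimator, depending on $M$, with mean absolute error $\lesssim\rho(n,w,M)$ on $\mathcal P_M$.*

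The last theorem concerns the EFS probability, with the data of Section 2.1.

**Theorem 4.** *Fix $t\in(0,1)$, $w\in(0,1]$ and $M\in[2,\infty)$. Under (A1) to (A5), as $n\to\infty$,*
$$\inf_{\tilde p}\sup_{P\in\mathcal P_M}E|\tilde p-p(t)|\asymp n^{-1/3}(\log n)^{2(d-1)/3},$$
*with constants that may also depend on $t$, $w$ and $M$.*

The proofs are in Appendix B.

## 4 Implications for Study Design

### 4.1 Visit schedules

In the examples below, assessment times are generated independently of $(L,C)$ and kept if they fall in $[L,C]$. We assume (A1) and (A3), and that $\Pr\{L\le(t-2w)_+,\ C\ge\min(1,t+2w)\}$ is bounded below over $t\in[0,1]$.

*Unrelated schedules.* Let each component be assessed periodically, with its own period and an independent uniform phase. Before restriction to $[L,C]$, the probe intensity is constant on each face. Hence (A2), (A4) and (A5) hold with fixed $w$. With two components the minimax rates are $n^{-1/3}$ on $\mathcal P_\infty$ and $n^{-2/5}$ for fixed finite $M$. With three they are $n^{-1/4}$ and $n^{-3/8}$.

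*Rounds with lags.* Let rounds start at spacing $\theta$ with a uniform phase. In each round, assess each component after an independent delay that is uniform on $(0,3w)$, where $w\le\theta/6$. Before restriction to $[L,C]$, the probe intensity on a $q$-dimensional face is at most $(3w)^{1-q}/\theta$. On $\mathcal C$ it is at least one third of this. Thus (A2), (A4) and (A5) hold with constants free of $w$.

For fixed finite $M$ and $w\asymp n^{-\gamma}$, the minimax exponent is
$$\min_{1\le q\le d}\frac{q\{1+\gamma(q-1)\}}{3q-1}.$$
It has $d$ regimes, separated at $\gamma=1/\{q(3q+1)\}$ for $q=1,\dots,d-1$. In regime $q\ge2$, the limiting factor is the chance that $q$ events occur close together.

### 4.2 A synchronized substudy

**Corollary 1.** *Let the main cohort satisfy (A1) to (A5). Add an independent sample of $n_0\ge1$ participants from the same population with $V_1=\dots=V_d$. Suppose it satisfies (A1) to (A3) and (A5) when the components are merged into one. Then the minimax rate for $\mu$ on $\mathcal P_M$ is $\min\{\rho(n,w,M),\,n_0^{-1/2}\}$.*

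With two unrelated schedules, a synchronized substudy of order $n^{2/3}$ participants thus gives the same rate on $\mathcal P_\infty$ as the entire main cohort. Under bounded densities the corresponding size is $n^{4/5}$.

## 5 Discussion

Root-$n$ estimation of the EF-RMST depends on nearly synchronized assessment. With unrelated schedules, the restricted mean for each single nonfatal event combined with death is still estimable at rate $n^{-1/2}$, by Theorem 2 with $d=1$. The loss comes from the unknown dependence between the nonfatal events.

Our results concern rates and coverage, and we report no simulations or data analysis. The procedure uses one probe per participant and conservative inequalities, so its intervals may be wide at practical sample sizes. As in Lu et al. (2026), visits must be independent of the events, and the rates need a positive risk set at time zero, which requires some incident participants. Independent Poisson schedules satisfy (A2) under the follow-up condition of Section 4.1, but they violate (A5). For them we prove only coverage and the upper bounds.

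## Appendix A: Regularity Conditions

**(A1)** Participants are independent and identically distributed. Given $\mathcal V$, the law of $(T,D)$ is that of $(T^0,D^0)$ given $D^0>L$.

**(A2)** For some $\lambda>0$ and every Borel set $B\subset\mathcal C$, the expected number of a participant's first $K$ usable probes that lie in $B$ is at least $\lambda\nu(B)$.

**(A3)** $\Pr(L\le t_{k-1},\ C\ge t_k)\ge\lambda$ for $k=1,\dots,N$.

**(A4)** For some $\bar\lambda<\infty$ and every Borel set $B$, the expected number of a participant's probes in $B$ is at most $\bar\lambda\nu(B)$.

**(A5)** For some $\eta>0$, distinct points of the same $V_j$ are at least $\eta$ apart.

Conditions (A2) to (A5) concern only the distribution of potential schedules in the sample. Condition (A1) follows from independent truncation together with independence of censoring and visits from the events given $L$.

## Appendix B: Proofs

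### B.1 Estimation of observable functions

**Lemma 1.** *Let $\phi$ be observable and $P\in\mathcal P_\infty$. Under (A1), the event $\Omega=\{\|\hat S-S\|_\infty\le\hat\epsilon\}$ has probability at least $1-\alpha/2$, and*
$$\Pr(\Omega\cap\{|\hat\phi-P\phi|>\hat m_\phi\})\le\alpha/4 .$$
*Under (A1) to (A3), $E|\hat\phi-P\phi|+E\hat m_\phi\lesssim\|\phi\|n^{-1/2}$.*

*Proof.* Put $S_k(t)=P\{D^0>\min(t,t_k)\mid D^0>t_{k-1}\}$. Then $S=\prod_kS_k$ on $[0,1]$, so $\|\hat S-S\|_\infty\le\sum_k\|\hat S_k-S_k\|_\infty$. Given which participants are counted in $n_k$, their death times are independent draws from $D^0$ given $D^0>t_{k-1}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\Pr(\|\hat S_k-S_k\|_\infty>z\mid n_k)\le2e^{-2n_kz^2}.$$
This proves the claim about $\Omega$. Under (A3), $n_k$ is binomial with success probability at least $\lambda s_0$, so $E(n_k+1)^{-1}\le(n\lambda s_0)^{-1}$. Hence
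$$E\|\hat S-S\|_\infty^2+E\hat\epsilon^2\lesssim n^{-1}.\tag{7}$$

Now condition on all schedules, all $J_i$ and $\mathcal I$. This fixes $\hat\omega$. By (A1), the pairs $(T_i,D_i)$, $i\in\mathcal I$, are then independent with laws $P(\cdot\mid D^0>c^{(i)*})$. Let $\phi^\dagger$ be (2) with $S$ in place of $\hat S$. Since $W(c;x,u)=0$ for $u\le c^*$, the conditional mean of $\phi^\dagger$ is $\sum_i\hat\omega_iPW(c^{(i)};\cdot,\cdot)$. This is within $\beta(\hat\omega)$ of $P\phi$.

The $i$th summand of $\phi^\dagger$ is bounded in absolute value by $|\hat\omega_i|\bar W(c^{(i)})$. The conditional variance is therefore at most $\sigma(\hat\omega)^2$. By Hoeffding's inequality, a deviation from the conditional mean exceeding $z\sigma(\hat\omega)$ has probability at most $2e^{-z^2/2}$. Also,
$$|\hat\phi-\phi^\dagger|\le\|\hat S-S\|_\infty\sum_i|\hat\omega_i|\bar W(c^{(i)}),\qquad \sum_i|\hat\omega_i|\bar W(c^{(i)})\le n^{1/2}\sigma(\hat\omega).$$
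This proves the probability bound. By (7) and the Cauchy–Schwarz inequality, the expectation bound will follow from
$$E\{\beta(\hat\omega)^2+\sigma(\hat\omega)^2\}\lesssim\|\phi\|^2/n.\tag{8}$$

Let $\Pi(B)=\Pr(i\in\mathcal I,\ c^{(i)}\in B)$. By (A1) and (A2), $\Pi\ge(\lambda s_0/K)\nu$ on $\mathcal C$. Thus $g=d\nu/d\Pi\le K/(\lambda s_0)$ there. Consider the weights $\omega_i^\circ=g(c^{(i)})/n$. They satisfy
$$E\sigma(\omega^\circ)^2=n^{-1}\int g\bar W^2d\nu\lesssim\|\phi\|^2/n.$$

By (1), $\beta(\omega^\circ)$ is the supremum of a centered empirical mean, to which participants outside $\mathcal I$ contribute zero. We bound it term by term. The functions $G(\cdot,u)$ have nested subgraphs, and the sets $\{c:c<x\}$ are orthants. Both families are VC classes. The class $\{gaG(\cdot,u)I(x>\cdot)\}$, and the class without the indicator, therefore have envelope $g|a|$ and uniform entropy integral bounded in terms of $d$. Left-continuity reduces the suprema to countable ones.

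For such a class, the $L_2$ norm of the supremum of the centered empirical mean is at most a constant times $n^{-1/2}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here $\|ga\|_{L_2(\Pi)}\lesssim\|a\|_{L_2(\nu)}$. Summing over the terms gives $E\beta(\omega^\circ)^2\lesssim\|\phi\|^2/n$. Since $\hat\omega$ minimizes $\beta^2+\sigma^2$, (8) follows. ∎

### B.2 The bracket

**Lemma 2.** *Let $A\ne\emptyset$ and $0\le b\le w$. Let $-w\le s_j\le b$ for $j\in A$, with at most one $s_j$ equal to zero. Let $j_0$ minimize $|s_j|$, and put $\kappa=\prod_{j\in A\setminus\{j_0\}}w/|s_j|$. Then*
$$e(x,u)=\int_0^1I(u>t+b)\prod_{j\in A}Y_j(t;s_j)\,dt$$
*is observable, with $\|e\|\le2\kappa^{1/2}$.*

*Proof.* Give $(t,\xi)$ Lebesgue measure on $(0,1-b)\times(0,1)^A$. Put $c_j=(t+s_j\xi_j)_+$ for $j\in A$, and $c_j=0$ otherwise. Since $x>0$, $e(x,u)$ is the integral of $I(u>t+b)I(x>c)$. When $c\ne0$, we have $c\in\mathcal C$ and $c^*\le t+b<\bar c$.

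Consider the image measure on the face $A(c)=A'$, where $\emptyset\ne A'\subseteq A$. It is dominated by the image of $(t+s_j\xi_j)_{j\in A'}$ with $t$ ranging over $\mathbb R$. Let $i$ minimize $|s_j|$ over $A'$, and change variables from $t$ to $c_i$. Given $c_i$ and $\xi_i$, the other coordinates have joint density at most $\prod_{j\in A'\setminus\{i\}}|s_j|^{-1}$. The image measure therefore has a $\nu$-density
$$a\le\prod_{j\in A'\setminus\{i\}}w/|s_j|\le\kappa.$$
Since $\int a\,d\nu\le1$, we get $\|a\|_{L_2(\nu)}\le\kappa^{1/2}$.

Let $G(c,u)$ be the conditional probability that $t+b<u$ given $c$. After setting $a=G=0$ on a null set, $aG\,I(x>c)$ is a term of the form required in (1).

The set $\{c=0\}$ contributes $\int_0^1a_0(t)I(u>t+b)\,dt$ for some $0\le a_0\le1$. Represent this on the face $A(c)=\{1\}$ by the term $a_0(c_1)I(u>c_1+b)$, whose norm is at most $1\le\kappa^{1/2}$. ∎

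**Lemma 3.** *For integers $k\ge0$ and $1\le q\le d$, with sums over $\ell\in\mathbb N^q$,*
$$\sum_{f(\ell)>k}2^{-|\ell|_\infty}\lesssim2^{-k},\qquad \sum_{f(\ell)>k}2^{-|\ell|_1}\lesssim2^{-qk}.$$
*If $q\ge2$, then also $\sum_{f(\ell)\le k}2^{(|\ell|_1-|\ell|_\infty)/2}\lesssim2^{(q-1)k/2}$.*

*Proof.* Put $v_j=|\ell|_\infty-\ell_j\ge0$ and $z=|v|_1/(3q-1)$. Direct calculation gives
$$|\ell|_\infty=f+3z,\qquad|\ell|_1=qf+z,\qquad|\ell|_1-|\ell|_\infty=(q-1)f-2z.$$
For fixed $v$, the values of $f$ lie on a progression with step 1, so each sum is geometric. Summing over $v$ costs at most the factor $\sum_v2^{-|v|_1/(3q-1)}<\infty$. ∎

**Lemma 4.** *The functions (3) and (4) are observable and satisfy:*

*(a) $|\min(x_1,\dots,x_d,u)-\phi_r(x,u)|\le\psi_r(x,u)$ for all $(x,u)$;*

*(b) $\|\phi_r\|+\|\psi_r\|\lesssim2^r$;*

*(c) $P\psi_r\lesssim\sum_{q=2}^d\min(b_q,Mb_q^q)$ for $P\in\mathcal P_M$ and $M\in[2,\infty]$.*

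*Proof.* Fix $t\notin\{x_1,\dots,x_d\}$; the excluded values do not affect the integrals. As $l$ increases, $R_{j,l}$ decreases to $y_j$. Also $Y_j(t;s)\le y_j$ for $s>0$. Hence $\delta_{j,l}\ge0$ and
$$\sum_{l'>l}\delta_{j,l'}=R_{j,l}-y_j\le H_{j,l}\le1.\tag{9}$$
Moreover, $\delta_{j,l}$ vanishes unless $t-w2^{1-l}<x_j<t$, and $H_{j,l}$ vanishes unless $|x_j-t|<w2^{-l}$.

(a) Let $Z_{A,k}=\sum_{\ell\in\mathbb N^A:f(\ell)>k}\delta_\ell$, which lies in $[0,1]$. Put $Z_A=Z_{A,k_{|A|}}$, so that $Z_A=0$ for singletons. Expanding $\prod_jy_j=\prod_j(R_{j,0}-\sum_l\delta_{j,l})$ gives
$$\Big|\prod_jy_j-\Phi\Big|\le\sum_{|A|\ge2}Z_A.\tag{10}$$
Fix $A$ with $q=|A|\ge2$. We bound $Z_A$ in two ways. Note that $f(\ell)$ is a weighted average of the coordinates, with weight 2 on one largest coordinate and 3 on the others. It is nondecreasing in each coordinate, and it rises by 1 when all coordinates do.

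First, suppose $f(\ell)>k_q$. Let $l$ be the least integer with $f(\ell\wedge l)>k_q$, where the minimum is coordinatewise, and put $\ell'=\ell\wedge l$. Then $1\le l=|\ell'|_\infty$ and
$$k_q<f(\ell')\le f\{\ell\wedge(l-1)\}+1\le k_q+1.$$
Every $\ell$ mapped to a given $\ell'$ has $\ell_j=\ell'_j$ where $\ell'_j<l$, and $\ell_j\ge l$ elsewhere. By (9), the sum of these $\delta_\ell$ is at most the term of $F_A$ indexed by $\ell'$. Thus $Z_A\le F_A$.

Second, deleting a smallest coordinate of $\ell$ cannot decrease $f$. Summing over the deleted coordinate by (9) gives
$$Z_A\le\sum_{j\in A}Z_{A\setminus\{j\},k_q}=\sum_{j\in A}\big(Q_{A\setminus\{j\}}+Z_{A\setminus\{j\}}\big),$$
where the equality uses $k_{q-1}\ge k_q$.

Use the first bound when $u>t+b_q$ and the second when $t<u\le t+b_q$. For all $u>t$ this gives
$$Z_A\le\Psi_A+\sum_{j\in A}Z_{A\setminus\{j\}}.$$
Iterate this inequality in (10). A given $\Psi_B$ appears once for each chain of deletions ending at $B$. There are at most $(d-|B|+1)!\le d!$ such chains. Integrating over $t\in(0,u)$ proves (a).

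(b) Write $I(t<u\le t+b_q)=I(u>t)-I(u>t+b_q)$ and expand all differences. A term indexed by $\ell$ becomes a bounded number of functions of the form in Lemma 2. Each has $\kappa\le2^{|\ell|_1-|\ell|_\infty}$, because $|\ell|_1-|\ell|_\infty$ is nondecreasing in each coordinate.

Positive shifts occur only in $F_A$. There $|\ell|_\infty\ge f(\ell)>k_q$, so they are at most $w2^{1-|\ell|_\infty}\le b_q$, as Lemma 2 requires. The terms for empty and singleton sets have $\kappa=1$. By Lemma 3, each remaining sum over a set of size $q$ has norm $\lesssim2^{(q-1)k_q/2}\le2^r$. These are the representations used in (5).

(c) The term of $F_A$ indexed by $\ell$ is at most $\prod_{j\in A}I(|x_j-t|<w2^{1-\ell_j})$. Its integral over $t$ is at most $4w2^{-|\ell|_\infty}$. On $\{u>t+b_q\}$ it vanishes unless $x_j<1$ for all $j\in A$, so (6) bounds its expectation on that event by $M(4w)^q2^{-|\ell|_1}$. By Lemma 3, the first part of $\Psi_A$ contributes $\lesssim\min(b_q,Mb_q^q)$.

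For the second part, put $B=A\setminus\{j\}$. Since $Q_B\le Z_{B,k_q}\le1$, its contribution is at most $b_q$. Next, the event $t<U^0\le t+b_q$ implies that $t\ge1-b_q$ or $D^0\in(t,t+b_q]\subset(0,1]$. For $\ell\in\mathbb N^B$, (6) therefore gives
$$E\int_0^1I(t<U^0\le t+b_q)\,\delta_\ell\,dt\le2Mb_q(2w)^{q-1}2^{-|\ell|_1}.$$
By Lemma 3 in dimension $q-1$, the sum over $f(\ell)>k_q$ is $\lesssim Mb_q^q$. ∎

### B.3 Proof of Theorem 1

Condition on the first half of the sample, which fixes $\hat r$. Apply Lemma 1 to $\phi$ and $\psi$ on the second half. With probability at least $1-\alpha$, both $|\hat\phi-P\phi|\le\hat m_\phi$ and $|\hat\psi-P\psi|\le\hat m_\psi$. Lemma 4(a) gives $|\mu-P\phi|\le P\psi$, so $\mu\in\mathrm{CI}$ on this event. ∎

### B.4 Proof of Theorem 2

Let $h_q\in(0,1]$ solve $h^{q-1}\min(h,Mh^q)^2=w^{q-1}/n$. Solving on the two branches of the minimum shows that
$$\rho_q=\min(h_q,Mh_q^q),\qquad n\rho_q^2=(w/h_q)^{q-1}.\tag{11}$$
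Let $r^*$ be the least integer with $2^{r^*}\ge n^{1/2}\rho$. Since $n^{-1/2}\le\rho\le1$, it lies in the search range, and $2^{r^*}\le2n^{1/2}\rho$. For $r\ge r^*$ and $q\ge2$, (11) gives $b_q\le2w4^{-r/(q-1)}\le2h_q$. By Lemma 4(c),
$$P\psi_r\lesssim\rho\quad\text{for all }r\ge r^*.\tag{12}$$

Put $\epsilon_r=|\tilde\psi_r-P\psi_r|$. Lemmas 1 and 4(b) give $E\epsilon_r\lesssim2^rn^{-1/2}$. By the choice of $\hat r$,
$$|\tilde\psi_{\hat r}|+2^{\hat r}n^{-1/2}\le P\psi_{r^*}+\epsilon_{r^*}+2\rho.$$
If $\hat r\ge r^*$, bound $P\psi_{\hat r}$ by (12). Otherwise use $P\psi_{\hat r}\le|\tilde\psi_{\hat r}|+\epsilon_{\hat r}$. In both cases,
$$P\psi_{\hat r}+2^{\hat r}n^{-1/2}\lesssim\rho+\sum_{r\le r^*}\epsilon_r.$$
The right side has expectation $\lesssim\rho$. By Lemmas 1 and 4, the left side bounds, up to a constant, the conditional expectation of $|\hat\mu-\mu|+\operatorname{length}(\mathrm{CI})$ given the first half. ∎

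### B.5 Proof of Theorem 3 and Corollary 1

Fix a law of $D^0$ as in Theorem 3, and fix $q\le d$. Let $T'$ be a latent vector independent of $D^0$. Set $T_j^0=T_j'$ if $T'_j\le D^0$, and $T_j^0=\infty$ otherwise. The last $d-q$ coordinates of $T'$ are independent unit exponentials, independent of the first $q$.

Let $g_{\exp}$ be the density of $q$ independent unit exponentials. We compare two densities for the first $q$ coordinates:
$$g_0\ge g_{\exp}/2,\qquad g_1=g_0+(-1)^q\partial_1\cdots\partial_q\Theta.$$
Here $\Theta$ is a finite sum of products of Lipschitz functions of one variable, each supported in $[t_*,1]$ for a fixed $t_*>0$. The two joint survival functions differ by $\Theta$. Hence the EFS curves differ by
$$p_1(t)-p_0(t)=S(t)e^{-(d-q)t}\Theta(t,\dots,t).\tag{13}$$

**Lemma 5.** *Under (A1) and (A5), the $\chi^2$ divergence between the two laws of one participant's data satisfies $\chi^2\lesssim E\sum_c\Theta(c)^2$, where the sum is over probes with $A(c)=\{1,\dots,q\}$. If (A4) also holds, then $\chi^2\lesssim w^{1-q}\int\Theta^2$. The constants may depend on $t_*$.*

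*Proof.* The sets $V_1,\dots,V_q$ partition $(0,\infty)^q$ into rectangles. Reveal $\mathcal V$, $D$, the last $d-q$ latent times, and the rectangle containing the first $q$. These determine the data, and only the conditional law of the rectangle differs between the hypotheses.

The difference between the two probabilities of a rectangle is an alternating sum of $\Theta$ over its corners. Its square is at most $2^q$ times the sum of $\Theta^2$ over those corners. A corner with $\Theta\ne0$ is a probe in $[t_*,1]^q$ and belongs to $2^q$ rectangles. By (A5), each of these has sides of length at least $\min(\eta,t_*)$, and hence $g_0$-probability bounded below. Summing over rectangles and averaging over $\mathcal V$ proves the first bound. The second follows from (A4). ∎

We use the two-point argument (Tsybakov, 2009, Chapter 2). The total variation distance between the laws of $n$ observations satisfies $\mathrm{TV}\le\{(1+\chi^2)^n-1\}^{1/2}$. Every estimator has maximal mean absolute error at least $|\mu_1-\mu_0|(1-\mathrm{TV})/4$. An interval with coverage $1-\alpha$ under both hypotheses contains both values with probability at least $1-2\alpha-\mathrm{TV}$ under either one. It therefore suffices, for each $q$, to find a pair in $\mathcal P_M$ with $n\chi^2$ small and $|\mu_1-\mu_0|\gtrsim\rho_q$.

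Let $\varepsilon\le1/2$ be a small constant. Choose $h\in[\varepsilon h_q/2,\varepsilon h_q]$ such that $1/(2h)$ is an integer. Put $z_i=1/2+ih$ for $0\le i<1/(2h)$. The uniform density $g_\square$ on $\bigcup_i(z_i,z_i+h]^q$ has height $2h^{1-q}$. With $\Lambda(s)=\{\min(s,1-s)\}_+$, set
$$\pi=\tfrac18\min(1,Mh^{q-1}),\qquad g_0=(1-\pi)g_{\exp}+\pi g_\square,\qquad \Theta(c)=2\pi h\sum_i\prod_{j=1}^q\Lambda\Big(\frac{c_j-z_i}h\Big).$$
Then $|g_1-g_0|=\pi g_\square$ almost everywhere, so $g_1$ is a density. The joint and all marginal densities of $g_0$ and $g_1$ are at most $1+4\pi h^{1-q}\le1+M/2\le M$. Both laws are thus in $\mathcal P_M$.

Since $\int\Theta^2\lesssim(\pi h)^2h^{q-1}$ and $\pi h=\min(h,Mh^q)/8$, Lemma 5 and (11) give $n\chi^2\lesssim\varepsilon^2$. By (13),
$$\mu_1-\mu_0\ge s_0e^{-d}\,\frac{2^{-q}}{q+1}\,\pi h\gtrsim\varepsilon^q\rho_q.$$
Fixing $\varepsilon$ small enough proves Theorem 3. ∎

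For Corollary 1, the upper bound follows by applying Theorem 2 either to the main cohort or, with $d=1$, to the substudy. For the lower bound, (A5) bounds the number of probes of a substudy participant. By the first part of Lemma 5, each such participant contributes $\chi^2\lesssim(\pi h)^2$. Decrease $\pi$, if necessary, until $\pi h\le\varepsilon n_0^{-1/2}$. The combined divergence is then small, and $\mu_1-\mu_0\gtrsim\min(\rho_q,n_0^{-1/2})$. Maximize over $q$. ∎

### B.6 Proof of Proposition 1

We modify (3) so that no follow-up after $c^*$ is needed. For component 1 only, put $x_1'=\min(x_1,u)$ and redefine
$$y_1=I(x_1'>t),\qquad R_{1,l}=\int_0^1I(x_1'>t+w2^{-l}\xi)\,d\xi.$$
Let $\phi'_r=\int_0^1\Phi\,dt$ with these definitions. In the construction of Lemma 2 we now have $c_1=c^*$, and values $c_1\ge1$ contribute zero. Every term of the representation has the form $a(c)I(u>c^*)I(x>c)$, with the same bound on $a$. Hence $\|\phi_r'\|\lesssim2^r$, and $W$ can be evaluated without knowing $C$.

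We have $\int_0^1\prod_jy_j\,dt=\min(x_1,\dots,x_d,u)$. The expansion leading to (10) gives
$$|\mu-P\phi_r'|\le\sum_{|A|\ge2}\ \sum_{\ell\in\mathbb N^A:\,f(\ell)>k_{|A|}}E\int_0^1|\delta_\ell|\,dt.$$
The new $\delta_{1,l}$ has absolute value at most 1. It vanishes unless $t>1-w2^{1-l}$ or one of $T_1^0$ and $D^0$ lies in $(t,t+w2^{1-l})\cap(0,1]$. Each expectation is therefore $\lesssim\min(w2^{-|\ell|_\infty},Mw^{|A|}2^{-|\ell|_1})$. By Lemma 3, the bias is $\lesssim\sum_{q\ge2}\min(b_q,Mb_q^q)$, which is $\lesssim\rho$ at $r=r^*$.

Estimate $P\phi'_{r^*}$ by (2), with $\hat S$ the delayed-entry product-limit estimator. The risk bound in Lemma 1 uses $\hat S$ only through $E\|\hat S-S\|_\infty^2\lesssim n^{-1}$, which we now check.

Let $\mathcal R(t)$ be the number at risk and $\Lambda_D$ the cumulative hazard of death. Let $S^*$ be the survival function with hazard measure $I(\mathcal R>0)\,d\Lambda_D$. Then $\hat S/S^*-1$ is a martingale with predictable variation at most $s_0^{-2}\int I(\mathcal R>0)\mathcal R^{-1}d\Lambda_D$ (Andersen et al., 1993, Section IV.3). By (A3), on each grid interval $\mathcal R$ is bounded below by a binomial variable with success probability at least $\lambda s_0$. Doob's inequality gives $E\|\hat S-S^*\|_\infty^2\lesssim n^{-1}$. Finally, $S^*=S$ on $[0,1]$ except with probability at most $Ne^{-n\lambda s_0}$. ∎

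### B.7 Proof of Theorem 4

Choose an integer $k$ with $2^{3k}\asymp nk^{d-1}$. The claimed rate is then of order $2^{-k}k^{d-1}$.

*Upper bound.* Put $w'=\min(w,t)$. Let $v_l$ be the uniform density on $(t-w'2^{-l},t]$ for $l\ge0$, and let $v_{-1}=0$. Define
$$a(c)=\sum_{\ell\ge0,\ |\ell|_1\le k}\ \prod_{j=1}^d(v_{\ell_j}-v_{\ell_j-1})(c_j),\qquad \phi(x,u)=I(u>t)\int a(c)I(x>c)\,dc.$$
The function $\phi$ is observable. Since $\int v_lv_{l'}=2^{\min(l,l')}/w'$, the increments $v_l-v_{l-1}$ are orthogonal. Thus $\|\phi\|^2\lesssim2^kk^{d-1}$.

By (6), the term indexed by $\ell$ contributes $\lesssim2^{-|\ell|_1}$ in absolute value to $P\phi$. The sum over all $\ell\ge0$ equals $p(t)$, because no $T_j^0$ has an atom at $t$. Hence $|P\phi-p(t)|\lesssim2^{-k}k^{d-1}$. Lemma 1 gives
$$E|\hat\phi-p(t)|\lesssim2^{-k}k^{d-1}+(2^kk^{d-1}/n)^{1/2}\lesssim2^{-k}k^{d-1}.$$

*Lower bound.* Use the construction of Section B.5 with $q=d$ and $g_0=g_{\exp}$. Let $\zeta(s)=\min\{1,(2-|s|)_+\}$, and choose $l_0$ with $2^{1-l_0}\le\min(t/2,1-t)$. For $\varepsilon\le e^{-d}$, put
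$$\Theta(c)=\varepsilon2^{-k}\sum_{|\ell|_1=k,\ \min_j\ell_j\ge l_0}\ \prod_{j=1}^d\zeta\{2^{\ell_j}(c_j-t)\}.$$
The mixed derivative of the term indexed by $\ell$ is supported where $2^{-\ell_j}<|c_j-t|<2^{1-\ell_j}$ for all $j$. These sets are disjoint, so $|g_1-g_0|\le\varepsilon$. Thus $g_1$ is a density and both laws lie in $\mathcal P_2$.

For two indices in the sum, $\sum_j\max(\ell_j,\ell'_j)=k+|\ell-\ell'|_1/2$. Therefore
$$\int\Theta^2\lesssim\varepsilon^22^{-3k}\sum_{\ell,\ell'}2^{-|\ell-\ell'|_1/2}\lesssim\varepsilon^22^{-3k}k^{d-1},$$
and Lemma 5 gives $n\chi^2\lesssim\varepsilon^2$. By (13), $p_1(t)-p_0(t)\gtrsim\varepsilon2^{-k}k^{d-1}$ for large $n$. The two-point argument, with $\varepsilon$ a small constant, completes the proof. ∎
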